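\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfone}{\mathbf{1}}
\newcommand{\sd}{\bigtriangleup}

\title{A short proof of the {\tt ClusterPursuit} guarantee\\
for cut improvement and local clustering}
\author{Claude}
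\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lai and Mckenzie that
{\tt ClusterPursuit} turns a cut with at most $13\%$ error into one with
$o(1)$ error. The known proof estimates restricted isometry constants and
then invokes a convergence theorem for {\tt SubspacePursuit} with a perturbed
sensing matrix. We show by a pairing argument that no convergence theorem is
needed: the initial iterate is already accurate, and so is every later one.
The same argument allows any fixed initial error below $50\%$. We also deduce
the guarantee for the local clustering algorithm {\tt CP+RWT}.
\end{abstract}

\section{Introduction}
A cluster in a graph is a set of vertices that are well connected to one
another and only weakly connected to the rest. Often a single cluster is
wanted, and something about it is known in advance. Two problems of this kind
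concern us here:
\begin{enumerate}
\item In \emph{cut improvement} one knows a rough approximation $\Omega$ to
the cluster, and must correct it.
\item In \emph{local clustering} one knows only a small set $\Gamma$ of its
vertices, and must find the others.
\end{enumerate}
Lai and Mckenzie \cite{LM20} attack the first problem by regarding the
correction as a sparse vector, to be found by compressive sensing. Their main
theorem \cite[Theorem 3.4]{LM20} concerns the resulting algorithm,
{\tt ClusterPursuit}. It states that, in their graph model, if $C_1$ is the
smallest cluster and the sparsity parameter $s$ satisfies
$|C_1\sd\Omega|\le s\le 0.13|C_1|$, then the output differs from $C_1$ in
$o(|C_1|)$ vertices.

The contribution of this paper is a proof of that theorem, for the same
algorithm and under the same assumptions, using only elementary linear
algebra. It rests on two facts. The Laplacian is close to the map that
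subtracts from a vector its mean on each cluster, and the nonzero entries of
the correction are all $\pm1$. Subtracting the means leaves a gap between
these entries and the others, so one thresholding step finds nearly all of
them.

We fix notation and recall the model in \S\ref{sec:prelim}. The main theorem
is Theorem~\ref{thm:main}, and its entire proof consists of \S\ref{sec:CP}
and Appendix~\ref{app:L}. In \S\ref{sec:RWT} and \S\ref{sec:local} we treat
the random walk that produces $\Omega$ from $\Gamma$, and obtain the local
clustering guarantee. In \S\ref{sec:lit} we compare our argument with earlier
work and record what it borrows.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph Notation and Definitions}
Let $G$ be a simple undirected graph on $V=\{1,\dots,n\}$ with non-negative
edge weights, adjacency matrix $A$ and diagonal degree matrix $D$. Its
Laplacian is $L=I-D^{-1}A$. The clusters $C_1,\dots,C_k$ have sizes
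$n_1\le\dots\le n_k$. Separating the edges inside clusters from those between
clusters gives $A=A^{\text{in}}+A^{\text{out}}$ and, for the degrees,
$d_i=d_i^{\text{in}}+d_i^{\text{out}}$. We write $\bfone_S$ for the indicator
vector of $S$, $\sd$ for symmetric difference, and $\|\cdot\|$ for the
Euclidean norm and its operator norm.

Let $\Pi$ be the matrix that replaces each entry of a vector by the mean over
its cluster, and let $Q=I-\Pi$. Both are orthogonal projections, and
\begin{equation}\label{eq:mean}
Q\bfone_{C_a}=0,\qquad \|\Pi\bfv\|_\infty\le\|\bfv\|_1/n_1 .
\end{equation}

\subsection{Compressive Sensing}
A vector is $s$-sparse if at most $s$ of its entries are nonzero. Let
$\mathcal L_s(\bfv)$ be a set of $s$ indices at which $|v_i|$ is largest.
Ties may be broken arbitrarily throughout. Setting the other entries to zero
gives $\mathcal H_s(\bfv)$, a nearest $s$-sparse vector to $\bfv$. All we
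need from compressive sensing is the definition of {\tt SubspacePursuit}
\cite{DM09}, in the form used in \cite{LM20}.

\begin{algorithm}[H]
\caption{{\tt SubspacePursuit}}\label{alg:SP}
\begin{algorithmic}
\State {\bfseries Input:} $L$, $\bfy$, a positive integer $s$ and an
iteration count $m\ge0$.
\State Start from $S=\emptyset$, $\bfx=0$ and make $m+1$ passes through these
steps:
\State \quad (1) $J=\mathcal L_s\bigl(L^\top(\bfy-L\bfx)\bigr)$ and
$\hat S=S\cup J$.
\State \quad (2) Let $\bfu$ minimize $\|\bfy-L\bfu\|$ subject to
$\supp(\bfu)\subset\hat S$.
\State \quad (3) $S=\mathcal L_s(\bfu)$ and $\bfx=\mathcal H_s(\bfu)$.
\State {\bfseries Output:} $\bfx$.
\end{algorithmic}
\end{algorithm}

The first pass is the initialization of \cite[Algorithm 1]{LM20}: there
$\bfu$ is supported in $J$, so step (3) gives $\bfx=\bfu$ and allows $S=J$.

\subsection{The Data Model}
Following \cite{LM20}, we draw $G$ from a model $\mathcal G_n$, and
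\emph{almost surely} means with probability $1-o(1)$ as $n\to\infty$. The
assumptions are that, for some $\epsilon_1,\epsilon_2,\epsilon_3=o(1)$,
almost surely:
\begin{enumerate}
\item[(A1)] The clusters partition $V$, and $k=O(1)$.
\item[(A2)] For each $a$, all eigenvalues of the Laplacian of the subgraph
induced on $C_a$, except the smallest, lie in $[1-\epsilon_1,1+\epsilon_1]$.
\item[(A3)] $d_i^{\text{out}}\le\epsilon_2d_i^{\text{in}}$ for every $i$.
\item[(A4)] $|d_i^{\text{in}}-d^{\text{in}}_{\text{av}}|
\le\epsilon_3d^{\text{in}}_{\text{av}}$ for every $i$, where
$d^{\text{in}}_{\text{av}}>0$ is the expected in-cluster degree.
\end{enumerate}
Put $\delta=\epsilon_1+\epsilon_2+\epsilon_3$ and take $n$ large enough that
$\delta\le1/2$. We fix a graph with these properties and argue
deterministically, so $\Omega$ and $\Gamma$ may depend on $G$. The bound on
$k$ is never used.

\section{The {\tt ClusterPursuit} Algorithm}\label{sec:CP}
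To pass from a cut $\Omega$ to a target set $C$ it suffices to know
$\bfx^*=\bfone_\Omega-\bfone_C$, which is $\pm1$ on $T=C\sd\Omega$ and zero
elsewhere. The computable vector $\bfy=L\bfone_\Omega$ satisfies
\[
\bfy=L\bfx^*+\bfe,\qquad\text{where }\bfe=L\bfone_C .
\]
{\tt ClusterPursuit} treats $\bfe$ as noise, estimates $\bfx^*$, and rounds.
We state it with the rounding threshold $R=1/2$ prescribed in
\cite[Theorem 3.4]{LM20}.

\begin{algorithm}[H]
\caption{{\tt ClusterPursuit} \cite{LM20}}
\begin{algorithmic}
\State {\bfseries Input:} $A$, $\Omega$, $s$ and $m$.
\State (1) Run Algorithm~\ref{alg:SP} with $\bfy=L\bfone_\Omega$ and call the
result $\bfx^\#$.
\State (2) Put $W^\#=\{i:x^\#_i>1/2\}$ and $U^\#=\{i:x^\#_i<-1/2\}$.
\State {\bfseries Output:} $C^\#=(\Omega\setminus W^\#)\cup U^\#$.
\end{algorithmic}
\end{algorithm}

The graph model enters through one estimate, proved in Appendix~\ref{app:L}.

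\begin{lemma}\label{lem:L}
Under (A1)--(A4), the number $\eta:=\|L-Q\|$ is $O(\delta)$.
\end{lemma}

Fix $\theta\in(0,1/2)$. In the next two lemmas $C$ may be any subset of $V$,
and we assume only that
\begin{equation}\label{eq:setting}
\eta\le\theta,\qquad |C\sd\Omega|\le s\le(\tfrac12-\theta)n_1 .
\end{equation}
We put $\sigma=\|\bfe\|+\eta\sqrt s$ and $\rho=32\sigma/\theta^2$. Note that
$\|L\|\le2$. Also $\|L^\top L-Q\|\le3\eta$, because
$L^\top L-Q=L^\top(L-Q)+(L-Q)^\top Q$.

\begin{lemma}\label{lem:pass}
Assume \eqref{eq:setting}. If a pass of Algorithm~\ref{alg:SP} begins with
$\bfx=0$ or with $\|\bfx-\bfx^*\|\le\theta\sqrt s$, then it ends with
$\|\bfx-\bfx^*\|\le\rho$.
\end{lemma}

\begin{proof}
Let $\bfh=\bfx^*-\bfx$ at the beginning of the pass, and let
$B=\{i:|h_i|>\theta\}$. In either case
\[
\|\bfh\|\le\sqrt s,\qquad |B|\le s,\qquad\|\bfh\|_1\le s .
\]
Indeed, in the first case $\bfh=\bfx^*$. In the second,
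$\theta^2|B|\le\|\bfh\|^2\le\theta^2s$, and
$\|\bfh\|_1\le\sqrt{2s}\,\|\bfh\|\le s$ since $\bfh$ is $2s$-sparse. By
\eqref{eq:mean}, the vector $\bfg=L^\top L\bfh+L^\top\bfe$ that is
thresholded in step (1) therefore has the form
\begin{equation}\label{eq:g}
\bfg=\bfh-\Pi\bfh+\bfw,\qquad
\|\Pi\bfh\|_\infty\le\tfrac12-\theta,\qquad
\|\bfw\|\le3\eta\sqrt s+2\|\bfe\|\le3\sigma .
\end{equation}

\emph{Step (1).} Let $M=T\setminus\hat S$ be the set of missed indices. As
$\bfx$ is supported in $S$, we have $|h_i|=1$ on $M$, so
$M\subset B\setminus J$. Since $|J|=s\ge|B|$, it follows that
$|J\setminus B|\ge|B\setminus J|\ge|M|$. We may thus give each $i\in M$ its
own partner $j\in J\setminus B$. The index $j$ was selected and $i$ was not,
so by \eqref{eq:g}
\[
\tfrac12+\theta-|w_i|\;\le\;|g_i|\;\le\;|g_j|\;\le\;\tfrac12+|w_j| .
\]
Hence $w_i^2+w_j^2\ge\theta^2/2$. Summing over these disjoint pairs gives
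$|M|\theta^2/2\le9\sigma^2$, and so $\sqrt{|M|}\le5\sigma/\theta$.

\emph{Step (2).} Let $\bfz$ be $\bfx^*$ with its entries in $M$ set to zero,
so that $\|\bfx^*-\bfz\|=\sqrt{|M|}$. Both $\bfz$ and $\bfv=\bfu-\bfz$ are
supported in $\hat S$, and $|\hat S|\le2s$. By \eqref{eq:mean} and
Cauchy--Schwarz,
\[
\|\Pi\bfv\|^2=\langle\bfv,\Pi\bfv\rangle\le\|\bfv\|_1^2/n_1
\le(1-2\theta)\|\bfv\|^2 .
\]
Thus $\|Q\bfv\|\ge\sqrt{2\theta}\,\|\bfv\|\ge2\theta\|\bfv\|$, and
$\|L\bfv\|\ge\theta\|\bfv\|$. By the choice of $\bfu$, the vector $L\bfv$ is
the orthogonal projection of $\bfy-L\bfz=L(\bfx^*-\bfz)+\bfe$ onto the span
of the columns of $L$ indexed by $\hat S$. So
$\|L\bfv\|\le2\sqrt{|M|}+\sigma$, and
\begin{equation}\label{eq:ls}
\|\bfu-\bfx^*\|\le\|\bfv\|+\sqrt{|M|}\le\frac{3\sqrt{|M|}+\sigma}{\theta}.
\end{equation}
By the bound on $|M|$, this is at most $16\sigma/\theta^2=\rho/2$.

\emph{Step (3).} Since $\bfx^*$ is $s$-sparse,
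$\|\mathcal H_s(\bfu)-\bfu\|\le\|\bfx^*-\bfu\|$. Hence
$\|\mathcal H_s(\bfu)-\bfx^*\|\le\rho$.
\end{proof}

The bound $\rho$ does not depend on the error at the beginning of the pass,
so errors do not accumulate.

\begin{lemma}\label{lem:out}
Assume \eqref{eq:setting}. For every $m\ge0$, the output of
{\tt ClusterPursuit} satisfies $|C\sd C^\#|\le2\rho^2/\theta^2$.
\end{lemma}

\begin{proof}
If $|x_i^\#-x_i^*|<1/2$ then rounding recovers $x^*_i$, and vertex $i$ is
classified correctly. As $\bfx^\#-\bfx^*$ is $2s$-sparse,
\[
|C\sd C^\#|\le\min\bigl\{2s,\ 4\|\bfx^\#-\bfx^*\|^2\bigr\}.
\]
If $\rho>\theta\sqrt s$, the first bound suffices. If $\rho\le\theta\sqrt s$,
then by induction Lemma~\ref{lem:pass} applies to every pass, and the second
bound is at most $4\rho^2\le2\rho^2/\theta^2$.
\end{proof}

The main result follows. Its case $a=1$, $\theta=0.37$, with $m$ of order
$\log n$, is \cite[Theorem 3.4]{LM20}.

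\begin{theorem}\label{thm:main}
Let $G\sim\mathcal G_n$ satisfy (A1)--(A4), and fix $\theta\in(0,1/2)$.
Suppose that $|C_a\sd\Omega|\le s\le(\frac12-\theta)n_1$ for some cluster
$C_a$. Then almost surely, for every $m\ge0$, the output of
{\tt ClusterPursuit} satisfies
\[
\frac{|C_a\sd C^\#|}{|C_a|}=O(\delta^2)=o(1),
\]
with an implied constant depending only on $\theta$.
\end{theorem}

\begin{proof}
Take $C=C_a$. By Lemma~\ref{lem:L}, $\eta=O(\delta)$, so \eqref{eq:setting}
holds for large $n$. By \eqref{eq:mean}, $\bfe=(L-Q)\bfone_{C_a}$, whence
$\sigma\le2\eta\sqrt{n_a}$. Now apply Lemma~\ref{lem:out}.
\end{proof}

\begin{remark}
The theorem fails for $\theta=0$. Take two disjoint cliques of even size
$n_1$, let $\Omega$ be half of $C_1$, and let $s=n_1/2$. Then $L^\top\bfy$
has constant modulus on $C_1$ and vanishes elsewhere. Ties can be broken so
that every pass has $J=\Omega$ and $\bfu=\bfone_\Omega$, and then
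$C^\#=\emptyset$.
\end{remark}

\begin{remark}
In \cite{DM09} each pass ends with a second least squares fit, on the new set
$S$. The theorem holds for that version too. After step (3) we have
$|T\setminus S|\le\|\bfx-\bfx^*\|^2\le\rho^2$, so \eqref{eq:ls}, applied to
$S$, bounds the error of the second fit by $4\rho/\theta$. One then uses this
number in place of $\rho$.
\end{remark}

\section{The {\tt RWThresh} Algorithm}\label{sec:RWT}
To produce an initial cut from seeds $\Gamma\subset C_1$, Lai and Mckenzie
use a short random walk. Given $n_1$, a depth $t\ge1$ and $\epsilon\in(0,1)$,
their algorithm {\tt RWThresh} computes
\[
\bfv^{(t)}=(AD^{-1})^tD\bfone_\Gamma .
\]
It lets $\Omega_0$ index the $\min\{n,\lfloor(1+\epsilon)n_1\rfloor\}$
largest entries of $\bfv^{(t)}$, and returns $\Omega=\Omega_0\cup\Gamma$.
Pairing also gives a short proof of their guarantee for this step.

\begin{theorem}[cf.\ {\cite[Theorem 4.1]{LM20}}]\label{thm:RWT}
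Let $G\sim\mathcal G_n$ satisfy (A1)--(A4), and let $t=O(1)$. Let
$\Gamma\subset C_1$ be nonempty, with $|\Gamma|\ge c\,\epsilon_1^{2t-1}n_1$
for a constant $c>0$. Then almost surely the output of {\tt RWThresh}
satisfies $|C_1\sd\Omega|\le(\epsilon+o(1))n_1$.
\end{theorem}

\begin{proof}
This is shown in Appendix~\ref{app:RWT}.
\end{proof}

\section{Using {\tt ClusterPursuit} for Local Clustering}\label{sec:local}
The algorithm {\tt CP+RWT} runs {\tt RWThresh} and hands the resulting cut to
{\tt ClusterPursuit}.

\begin{theorem}[cf.\ {\cite[Theorem 5.1]{LM20}}]\label{thm:local}
In the setting of Theorem~\ref{thm:RWT}, fix $\theta\in(0,1/2)$ and let
$\epsilon n_1\le s\le(\frac12-\theta)n_1$. Then almost surely, for every
$m\ge0$, the output of {\tt CP+RWT} satisfies $|C_1\sd C^\#|=o(n_1)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:RWT} gives $|C_1\sd\Omega|\le s+o(n_1)$. Changing $C_1$ at
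$o(n_1)$ of the vertices where it disagrees with $\Omega$, we obtain a set
$C$ with $|C\sd\Omega|\le s$ and $|C\sd C_1|=o(n_1)$. For this set,
\[
\|L\bfone_C\|\le\eta\sqrt{n_1}+2\sqrt{|C\sd C_1|}=o(\sqrt{n_1}).
\]
So $\sigma=o(\sqrt{n_1})$, and Lemma~\ref{lem:out} gives
$|C\sd C^\#|=o(n_1)$. Hence $|C_1\sd C^\#|=o(n_1)$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:RWT} and~\ref{thm:local} correct two misprints in the arXiv
version of \cite{LM20}, neither of which affects the main theorem. First,
``$\epsilon<s$'' there should read ``$\epsilon n_1<s$''. Second, the seed
condition is stated there with $\epsilon_3$, although its proof uses
$\epsilon_1$, as we do. Our statements cover the printed seed condition
whenever $\epsilon_3\ge\epsilon_1$, and some such relation is necessary.
Indeed, take two disjoint copies of a non-bipartite $d$-regular Ramanujan
graph \cite{LPS88} with $d\to\infty$ and $d=o(n_1)$, so that (A2) holds with
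$\epsilon_1=2/\sqrt d$. For $t=1$, $c=1/2$ and $\epsilon_3=2/n_1$, the
printed condition asks for one seed. Then $\bfv^{(1)}$ has only $d$ nonzero
entries, and ties can be broken so that $\Omega\supset C_2$.
{\tt ClusterPursuit} removes at most $s$ of these $n_1$ wrong vertices.
\end{remark}

\section{Comparison with Existing Literature}\label{sec:lit}
The only earlier proof of the main theorem that we know is the one in
\cite{LM20}. It first shows that the sparse recovery problem has a unique
solution once the edges between clusters are deleted. It then bounds the
restricted isometry constants of the Laplacian of that graph, and estimates
two relative perturbation sizes, one of them by singular value interlacing. A
theorem of Herman and Strohmer \cite{HS10} transfers the isometry bounds to
$L$. Finally, the analysis of the iteration is imported from Li \cite{Li16}.
This is a contraction estimate for arbitrary sparse signals, with the
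isometry threshold $0.4859$ of Song, Xia and Liu \cite{SXL13}, and it is the
reason for both the constant $0.13$ and the $O(\log n)$ iterations.
Lemmas~\ref{lem:L} and~\ref{lem:pass} replace this whole chain, including the
imported theorems. The saving comes from using the fact that $\bfx^*$ has
entries in $\{0,\pm1\}$ when indices are selected, rather than only when the
answer is rounded.

Later papers in this line study different algorithms. Lai and Shen
\cite{LS22} solve a single least squares problem, assuming
$\Omega\supset C_1$. Shen, Lai and Li \cite{SLL23} and Shen and Kang
\cite{SK26} keep {\tt SubspacePursuit}, and their analyses again rest on
restricted isometry hypotheses.

Several of our ingredients are borrowed. From \cite{LM20} come the sparse
recovery formulation, the rounding estimate, the use of Cauchy--Schwarz to
keep sparse vectors away from the cluster indicators, and the plan of
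comparing the random walk with one confined to $C_1$. The division of a pass
into selection, least squares and pruning, the comparison of missed with
selected indices, and the factor $2$ for pruning are standard
\cite{DM09,NT09}. Signals with entries $\pm1$ are treated, under isometry
conditions, in \cite{JTD11}. Closest in spirit to our selection step is the
classical fact that one thresholding finds a sparse vector whose nonzero
entries have comparable sizes, provided the columns of the matrix are
sufficiently incoherent; see \cite{BEE10}, and see \cite{LM17} for the
coherence of random Laplacians. We use this phenomenon for $Q$ only, and the
pairing counts the indices lost in passing to $L$. Approximating a graph
matrix in operator norm by a block-constant one is familiar from spectral
clustering \cite{M01}.

\begin{appendices}

\section{Proof of Lemma \ref{lem:L}}\label{app:L}
We must show that $\|D^{-1}A-\Pi\|=O(\delta)$. Scaling all weights by one
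constant changes neither $L$ nor the output of any of the algorithms, so
assume $d^{\text{in}}_{\text{av}}=1$. Let
$D_{\text{in}}=\operatorname{diag}(d_i^{\text{in}})$ and
$N=D_{\text{in}}^{-1/2}A^{\text{in}}D_{\text{in}}^{-1/2}$.

By (A3) and (A4), the diagonal entries of $D^{\pm1}$ and
$D_{\text{in}}^{-1/2}$ are $1+O(\delta)$. The norm of a symmetric
non-negative matrix is at most its largest row sum, so
$\|A^{\text{in}}\|\le2$ and $\|A^{\text{out}}\|\le2\epsilon_2$. Hence both
$D^{-1}A$ and $N$ are within $O(\delta)$ of $A^{\text{in}}$, and it remains
to compare $N$ with $\Pi$.

Both are block diagonal, so we may consider one cluster $C_a$ at a time. The
block $N_a$ is symmetric, and it fixes the unit vector $\bfq_a$ proportional
to $(\sqrt{d_i^{\text{in}}})_{i\in C_a}$. Since $I-N_a$ is similar to the
Laplacian of the subgraph induced on $C_a$, (A2) places the other eigenvalues
of $N_a$ in $[-\epsilon_1,\epsilon_1]$. Together with (A4), this gives
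\begin{equation}\label{eq:block}
\|N_a^t-\bfq_a\bfq_a^\top\|\le\epsilon_1^t\quad(t\ge1),\qquad
(\bfq_a\bfq_a^\top)_{ij}=\frac{1+O(\delta)}{n_a}\quad(i,j\in C_a).
\end{equation}
The corresponding block of $\Pi$ has all entries $1/n_a$, so it differs from
$\bfq_a\bfq_a^\top$ by $O(\delta)$, even in Frobenius norm. Taking $t=1$
finishes the proof. \qed

\section{Proof of Theorem \ref{thm:RWT}}\label{app:RWT}
Keep the notation and scaling of Appendix~\ref{app:L}. The bounds found there
for $A^{\text{in}}$, $A^{\text{out}}$ and the diagonal matrices also hold in
the $\ell_1$ operator norm, which is the largest absolute column sum. In that
norm, therefore, $AD^{-1}=N+O(\delta)$, $N=O(1)$ and $D=I+O(\delta)$. As
$t=O(1)$,
\[
\|\bfv^{(t)}-N^t\bfone_\Gamma\|_1=O(\delta|\Gamma|).
\]
The vector $N^t\bfone_\Gamma$ is supported on $C_1$, so \eqref{eq:block} and
Cauchy--Schwarz give
\[
\Bigl\|N^t\bfone_\Gamma-\frac{|\Gamma|}{n_1}\bfone_{C_1}\Bigr\|_1
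\le\epsilon_1^t\sqrt{n_1|\Gamma|}+O(\delta|\Gamma|).
\]
By the assumption on $|\Gamma|$, the rescaled vector
$\bff=n_1\bfv^{(t)}/|\Gamma|$ thus satisfies
\[
\|\bff-\bfone_{C_1}\|_1\le\bigl(\sqrt{\epsilon_1/c}+O(\delta)\bigr)n_1
=o(n_1).
\]
Since $|\Omega_0|\ge n_1$, each $i\in C_1\setminus\Omega_0$ can be given its
own partner $j\in\Omega_0\setminus C_1$. Then $f_j\ge f_i$, so
$|1-f_i|+|f_j|\ge1$. Summing over the pairs yields
$|C_1\setminus\Omega_0|=o(n_1)$. Finally, adding $\Gamma\subset C_1$ can only
improve the cut, so
\[
|C_1\sd\Omega|\le|C_1\sd\Omega_0|
=|\Omega_0|-n_1+2|C_1\setminus\Omega_0|\le(\epsilon+o(1))n_1,
\]
as claimed. \qed

\end{appendices}
\end{document}
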